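# A Logarithmic Lower Bound on the Finite-Size Correction to the One-Step Replica-Symmetry-Breaking Ground-State Energy at Even Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the factorized one-step replica-symmetry-breaking ground-state energy $e_{\rm 1RSB}$ of a $\pm J$ spin glass with $K$-body interactions can be approached with a correction of order $1/N$. For even connectivity $C>K\ge2$, it cannot. On every regular hypergraph with these parameters and $N$ spins, the mean ground-state energy per spin is shown to be at least
$$e_{\rm 1RSB}+\frac{\log N}{2y_mN}-\frac cN .$$
Here $y_m$ is the rescaled replica number at which the replica symmetric solution is maximal, and $c$ depends only on $K$ and $C$. The coefficient of the logarithm has the same form as in the random energy model. The proof uses neither a count of pure states nor randomness of the graph, and it covers $K=3$, $C=4$. A matching upper bound is not proved.

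## I. Introduction

Mean-field theory of spin glasses [1,2] gives predictions for infinite systems, while the simulations that test it deal with small ones. Each comparison therefore rests on an assumed finite-size correction. This is a serious matter for models with one-step replica symmetry breaking (1RSB), which are hard to equilibrate beyond a few hundred spins.

Nakajima and Hukushima [3] constructed the 1RSB solution of the $K$-body $\pm J$ model on a regular random graph from the replica symmetric (RS) solution at finite replica number. They follow the RS solution down to the point where it stops being monotone and continue it as a constant. The outcome agrees with the factorized cavity and replica solutions [4,5]. For $K=3$ and connectivity $C=4$, they compared it with low-temperature Monte Carlo data extrapolated by a polynomial in $1/N$. They observed that the data converge from above, and noted that the correction exponent was unknown even for the ground state.

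Rigorous work on finite connectivity $K$-body models has mainly concerned the leading order. Interpolation gives RSB bounds on random graphs for even $K$ [6], and the Mézard–Parisi formula has recently been proved for diluted models with even $K$ [7]. For an individual hypergraph, bounds better than the annealed one are known in coding theory [8].

Corrections of order $\log N/N$ are known in several other 1RSB models:

- the random energy model [9];
- independent sets at large degree [10];
- regular NAE-SAT with long clauses [11];
- the spherical $p$-spin model [12].

Those proofs count levels, clusters or critical points, and the logarithm comes from a prefactor $N^{-1/2}$ in the expected count. The same correction has been observed numerically in the dense Ising 3-spin model [13]. We know of no such result for the finite connectivity $K$-body model.

In this paper we ask whether the logarithm can be obtained in the spirit of Ref. [3], from finite replica number and without counting states. We show that it can, as a lower bound at zero temperature for all even $C>K\ge2$. The bound holds for each regular hypergraph separately. Thus two statements cannot both be true of the ground state: that the 1RSB energy is the limit, and that the correction is of order $1/N$.

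Section II recalls the construction and states the results. They are proved in Sec. III and discussed in Sec. IV. Two finite-dimensional lemmas are proved in the Appendix.

## II. Model and Replica Analysis

### A. Preliminary

Let $E_0$ be the ground-state energy and $[\cdots]$ the average over the couplings. When $\beta\to\infty$ with $y=n\beta$ fixed, the generating function of Ref. [3] becomes
$$
\phi(y)=-\frac1{Ny}\log\left[e^{-yE_0}\right],\qquad \phi(0)=\frac{[E_0]}N. \tag{1}
$$
This function is nonincreasing. Its RS approximation $\phi_{\rm RS}$ instead has a maximum at some $y_m>0$. The thermodynamic construction replaces $\phi_{\rm RS}$ on $[0,y_m]$ by a plateau of height $\phi_{\rm RS}(y_m)$.

The inequality $\phi\ge\phi_{\rm RS}$ cannot by itself produce a positive finite-size correction, since the constant $E_0=N\phi_{\rm RS}(y_m)$ satisfies it for all $y$. We shall show in addition that a single energy level carries at most a fraction of order $N^{-1/2}$ of the RS weight $e^{-Ny\phi_{\rm RS}(y)}$.

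### B. Model

A $(K,C)$-regular hypergraph has $N$ sites and $M=CN/K$ bonds. Each bond is a set of $K$ distinct sites, and each site belongs to $C$ bonds. The Hamiltonian is
$$
H=-\sum_\mu J_\mu\sigma_\mu,\qquad \sigma_\mu=\prod_{v\in\mu}\sigma_v, \tag{2}
$$
where $\sigma_v=\pm1$ and the $J_\mu$ are independent uniform signs. Throughout, $K\ge2$, the connectivity $C\ge4$ is even, and the hypergraph is fixed and arbitrary.

Let $S_d$ be a sum of $d$ independent uniform signs. For even $C$, the zero-temperature saddle point of Refs. [3,5] has cavity biases $\pm1$ and gives
$$
\phi_{\rm RS}(y)=-\frac1y\left(\log\rho+\frac CK\log\cosh y\right),\qquad
\rho=\frac{[e^{y|S_C|}]}{\cosh^Cy}. \tag{3}
$$
We take Eq. (3) as a definition.

For $C>K$, this function attains its maximum in $(0,\infty)$. Indeed, its slope at $y=0$ is $\frac12([|S_C|]^2-C/K)$. This is positive because $[|S_C|]^2/C$ increases strictly along even $C$, starting from $1/2$ at $C=2$. For large $y$,
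$$\phi_{\rm RS}(y)=-\frac CK+\Big(\frac CK-1\Big)\frac{\log2}y+o(1/y),$$
which exceeds the limit at infinity.

We denote a maximizer by $y_m$ and put $e_{\rm 1RSB}=\phi_{\rm RS}(y_m)$. For $K=3$ and $C=4$, the values are $y_m\simeq1.41155$ and $e_{\rm 1RSB}\simeq-1.21771$ [5].

### C. Finite-size bounds for 1RSB

**Theorem.** *Let $K\ge2$, let $C\ge4$ be even, and let $y>0$. There is a constant $c=c(K,C,y)$ such that, for every $(K,C)$-regular hypergraph and every $E$,*
$$
\mathrm{Prob}(E_0=E)\le\frac c{\sqrt N}\,\exp\left\{y\big(E-N\phi_{\rm RS}(y)\big)\right\}. \tag{4}
$$

**Corollary.** *Assume also that $C>K$. There is a constant $c=c(K,C)$ such that, for every $(K,C)$-regular hypergraph and every $s\ge0$,*
$$
\mathrm{Prob}\left(E_0\le Ne_{\rm 1RSB}+\frac{\log N}{2y_m}-c-s\right)\le e^{-y_ms}. \tag{5}
$$
*Moreover, for $0\le y<y_m$,*
$$
\phi(y)\ge e_{\rm 1RSB}+\frac{\log N}{2y_mN}-\frac1N\left(c+\frac1{y_m-y}\right). \tag{6}
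$$
*Both bounds remain valid if the average includes any random choice of the hypergraph.*

At $y=0$, Eq. (6) bounds the mean ground-state energy. The same logarithmic term appears along the whole plateau.

The condition $C\ge4$ cannot be dropped from the Theorem. A ring has $K=C=2$ and $\phi_{\rm RS}=-1$, yet $E_0=-N$ with probability $1/2$.

## III. Proof by Pinning

We fix $y>0$ and write $t=\tanh y$ and
$$B=\rho^N\cosh^My=e^{-Ny\phi_{\rm RS}(y)}.$$
Constants $c$, and those implied by $O(\cdot)$, depend only on $K,C,y$ and may change from line to line.

The proof has three steps.

1. We pin small blocks of spins. Each pinning either has an explicit effect on the energy or strictly increases a weight that is bounded by $B$.
2. We show that a narrow peak in the weighted energy distribution requires blocks of the second kind.
3. We use these two facts to widen any peak to width $\sqrt N$, losing only a constant factor in its height.

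Random pinning is a familiar tool for other purposes; see, e.g., Ref. [14].

### A. Pinned systems and rigid blocks

For a function $W$ of the couplings, put $\partial_\nu W=\frac12(W|_{J_\nu=1}-W|_{J_\nu=-1})$. We call $W$ a *height function* if every $\partial_\nu W$ takes only the values $\pm1$.

**Lemma 1.** *A height function $W$ on $\{\pm1\}^C$ satisfies*
$$
\left[e^{y\max\{W(J),W(-J)\}}\right]\le\rho\left[e^{yW(J)}\right].
$$
*Equality holds only if $W$ is affine.*

The inequality is a form of the optimal composition theorem of differential privacy [15]. We also need the case of equality, so a full proof is given in the Appendix.

For a set $P$ of sites, let $U_P$ be the maximum of $-H$ over configurations with $\sigma_v=1$ on $P$. Thus $U_\emptyset=-E_0$. Since $C$ is even, $\prod_\mu\sigma_\mu=1$, and so $H$ modulo 4 is determined by $\prod_\mu J_\mu$. Reversing one coupling changes $U_P$ by at most 2, and by 2 modulo 4. Hence $U_P$ is a height function.

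For $v\notin P$, let $J^v$ be $J$ with the $C$ couplings at $v$ reversed. Then
$$U_P(J)=\max\{U_{P\cup v}(J),\,U_{P\cup v}(J^v)\}.$$
We apply Lemma 1 to each unpinned site in turn. With all sites pinned, $U_P=\sum_\mu J_\mu$. Therefore
$$
\rho^{|P|}\left[e^{yU_P}\right]\le B\qquad\text{for every }P. \tag{7}
$$

For a bond $\mu$, let $\Lambda(\mu)$ be the set of bonds sharing a site with it, including $\mu$ itself. It has at most $KC$ elements. A greedy choice gives bonds $\mu_1,\dots,\mu_L$, with $L\ge M/(KC)^2$, whose sets $\Lambda_i=\Lambda(\mu_i)$ are disjoint.

*Block* $i$ consists of the $K$ sites of $\mu_i$. For $A\subset\{1,\dots,L\}$, we write $U_A$ for $U_P$ with $P$ the union of the blocks in $A$. The other blocks are *free*. We write $[\cdots]_i$ for the average over the couplings in $\Lambda_i$ alone.

Let block $i$ be free and fix the couplings outside $\Lambda_i$. All values of $U_A$ and $U_{A\cup i}$ then lie in one interval of length $2KC$. We call the block *rigid* if

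(a) no bond other than $\mu_i$ contains two of its sites, and

(b) $U_{A\cup i}=a+\sum_{\nu\in\Lambda_i}\gamma_\nu J_\nu$, where $a$ and $\gamma_\nu=\pm1$ do not depend on the couplings in $\Lambda_i$.

Rigidity depends only on the hypergraph, on $A$, and on the couplings outside $\Lambda_i$. Necessarily $\gamma_{\mu_i}=1$.

For a site $v$ of a rigid block, put
$$s_v=\sum_{\nu\ni v,\ \nu\ne\mu_i}\gamma_\nu J_\nu .$$
This is an odd integer. If the spins of the block are given values $\xi_v$, the maximum of $-H$ over the remaining free spins is
$$
a+J_{\mu_i}\prod_v\xi_v+\sum_v\xi_vs_v. \tag{8}
$$
Since $|s_v|\ge1$, the choice $\xi_v=\operatorname{sgn}s_v$ is optimal, and
$$
U_A=a+\sum_v|s_v|+J_{\mu_i}\prod_v\operatorname{sgn}s_v. \tag{9}
$$
Because $S_{C-1}$ is odd, $[e^{y|S_C|}]=\cosh y\,[e^{y|S_{C-1}|}]$. Thus a rigid block satisfies
$$
\left[e^{yU_A}\right]_i=\rho^K\left[e^{yU_{A\cup i}}\right]_i\qquad\text{for all }y>0. \tag{10}
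$$
Every other block gives a strict inequality, as shown in the Appendix.

**Lemma 2.** *There is $\eta=\eta(K,C,y)>0$ such that every free block which is not rigid satisfies*
$$\rho^K\left[e^{yU_{A\cup i}}\right]_i\ge(1+2\eta)\left[e^{yU_A}\right]_i .$$

### B. Two inequalities for the energy distribution

For $0\le k\le L/2$, let $A$ be a uniformly random set of $k$ blocks, and define
$$
\langle F\rangle_k=\frac{\rho^{Kk}}B\,\mathbb E_A\left[e^{yU_A}F\right].
$$
By Eq. (7), $\langle1\rangle_k\le1$. Let $\delta=\delta(A,J)$ be the fraction of the $L-k$ free blocks that are not rigid.

Fix an energy $E$, and put
$$
z=U_A+E+bk,\qquad b=K\frac{d\log\rho}{dy},\qquad w_\ell(z)=\frac1{\ell\cosh^2(z/\ell)}.
$$
We study the weighted energy density at resolution $\ell$, together with its non-rigid part:
$$
Q_k(\ell)=\langle w_\ell(z)\rangle_k,\qquad D_k(\ell)=\langle\delta\,w_\ell(z)\rangle_k.
$$
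All estimates below are uniform in $E$. The kernel satisfies
$$
|w_\ell'|\le2w_\ell/\ell,\qquad |w_\ell''|\le4w_\ell/\ell^2. \tag{11}
$$

The first inequality describes the pinning of one more block.

**Lemma 3.** *There is $\ell_0=\ell_0(K,C,y)\ge1$ such that, for $\ell\ge\ell_0$ and $k+1\le L/2$,*
$$
Q_{k+1}(\ell)\ge(1-c\ell^{-2})\,Q_k(\ell)+\eta D_k(\ell). \tag{12}
$$

*Proof.* Choose $i$ uniformly outside $A$, so that $A\cup i$ is a uniform set of $k+1$ blocks. Fix $A$, $i$ and the couplings outside $\Lambda_i$. We compare the resulting contributions to $Q_k$ and $Q_{k+1}$. All values of $z$ in the two contributions lie in an interval of length $2KC+|b|$.

If the block is rigid, the two weights have equal mass by Eq. (10). Differentiating Eq. (10) in $y$ shows that they also give the same mean to $z$, by the choice of $b$. Taylor expansion about that mean and Eq. (11) show that the contributions agree up to a factor $1+O(\ell^{-2})$.

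If the block is not rigid, Lemma 2 and Eq. (11) show that the second contribution is at least
$$(1+2\eta)\,e^{-2(2KC+|b|)/\ell}$$
times the first. This factor is at least $1+\eta$ for large $\ell$. Averaging proves Eq. (12). ∎

The second inequality says that the density is nearly convex on scales below $\sqrt L$, except for the effect of non-rigid blocks.

**Lemma 4.** *For $\ell\ge1$ and $k\le L/2$,*
$$
Q_k(\ell)\le\left(1+\frac c\ell\right)Q_k(2\ell)+c\,\ell D_k(2\ell)+\frac{c\,\ell}L. \tag{13}
$$

*Proof.* We first find couplings that can be reversed without affecting any other bond. We then sum by parts in these couplings, as in Stein's method [16].

*Step 1: Aligned blocks.* Put $\epsilon_\nu=J_\nu\partial_\nu U_A=\pm1$. For any free block, rigid or not, set $\chi_i=1$ if $\epsilon_\nu=1$ for all $\nu\in\Lambda_i\setminus\{\mu_i\}$, and $\chi_i=0$ otherwise. We call the block *aligned* if $\chi_i=1$.

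By Eq. (9), a rigid block is aligned exactly when $|s_v|=C-1$ at each of its sites. Indeed, if $|s_v|<C-1$, reversing a minority term of $s_v$ raises $U_A$. If $|s_v|=C-1\ge3$, reversing any term lowers $|s_v|$ and keeps its sign. In particular, the event that block $i$ is rigid and aligned does not depend on $J_{\mu_i}$.

We claim that, on this event,
$$
\text{reversing }J_{\mu_i}\text{ leaves }\epsilon_\nu\text{ unchanged for every bond }\nu\ne\mu_i. \tag{14}
$$
Let $U^\pm$ be the maximum of $\sum_{\lambda\ne\mu_i}J_\lambda\sigma_\lambda$ with the blocks of $A$ pinned and with $\sigma_{\mu_i}=\pm1$. Then
$$U_A=\max\{U^++J_{\mu_i},\,U^--J_{\mu_i}\}.$$
By Eq. (8), $|U^+-U^-|=2(C-1)\ge6$. Reversing $J_\nu$ changes each of $U^\pm$ by at most 2, so their difference keeps its sign and has modulus at least 2. The same branch of the maximum is therefore valid for all four values of $(J_{\mu_i},J_\nu)$. Hence $\partial_\nu U_A$ does not depend on $J_{\mu_i}$, which proves (14).

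*Step 2: A test function.* Write $w=w_{2\ell}$ and define
$$
\psi(z)=2\ell\log\Big(2\cosh\frac z{2\ell}\Big)-\ell\log\Big(2\cosh\frac z\ell\Big)
=\ell\log\Big(1+\frac1{\cosh(z/\ell)}\Big).
$$
Then $\psi'=-\tanh(z/2\ell)/\cosh(z/\ell)$ and $\psi''=w_{2\ell}-w_\ell$. Using $\cosh u\ge\cosh^2(u/2)$, we obtain
$$
0<\psi\le\ell,\qquad|\psi'|\le\frac2\ell\psi,\qquad|\psi^{(j)}|\le c\,\ell^{2-j}w\quad(0\le j\le3). \tag{15}
$$
Put
$$R=\frac{Q_k(2\ell)}\ell+\ell D_k(2\ell)+\frac\ell L.$$
Equation (13) is the statement $\langle\psi''\rangle_k\ge-cR$.

*Step 3: Summation by parts.* Define the following averages over free blocks:
$$
\bar\chi=\frac1{L-k}\sum_{i\notin A}\chi_i,\qquad
X=\frac1{L-k}\sum_{i\notin A}\chi_i\,\frac{\epsilon_{\mu_i}-t}{1-t^2}.
$$
Let $h$ be the point of $[-2/\ell,2/\ell]$ nearest to $X/\bar\chi$, with $h=0$ if $\bar\chi=0$. Put
$$g=\psi'(z)+h\psi(z).$$
By Eq. (15), $|g|\le c\ell w$.

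Suppose that block $i$ is rigid and aligned, and fix all couplings except $J_{\mu_i}$. Then $U_A$ is a constant plus $\epsilon_{\mu_i}$. Under the weight $e^{yU_A}$, the values $\epsilon_{\mu_i}=\pm1$ have probabilities $(1\pm t)/2$. If $g_\pm$ are the corresponding values of $g$, the conditional mean of $g\,(\epsilon_{\mu_i}-t)/(1-t^2)$ is $(g_+-g_-)/2$.

Between these two configurations $z$ changes by 2. By (14), $\bar\chi$ is unchanged and only one term of $X$ changes. Thus $h$ changes by $O(1/(L\bar\chi))$. Equations (11) and (15) give, at either configuration,
$$
\frac{g_+-g_-}2=\psi''+h\psi'+O\Big(\frac w\ell\Big)+O\Big(\frac\ell{L\bar\chi}\Big).
$$

We now sum over the aligned blocks, divide by $L-k$, and take the weighted average. The last error contributes $O(\ell/L)$, since $\langle1\rangle_k\le1$. Including the aligned blocks that are not rigid changes either side by $O(\ell D_k(2\ell))$, since $|g|\le c\ell w$ and $|\psi''+h\psi'|\le cw$. Therefore
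$$\langle Xg\rangle_k=\langle\bar\chi(\psi''+h\psi')\rangle_k+O(R),$$
or equivalently
$$
\langle\bar\chi\psi''\rangle_k=\big\langle(X-\bar\chi h)\psi'+Xh\psi\big\rangle_k+O(R). \tag{16}
$$

The quantity averaged on the right is nonnegative. If $X=\bar\chi h$, it equals $\bar\chi h^2\psi$. Otherwise $h=(2/\ell)\operatorname{sgn}X$, and Eq. (15) gives
$$|(X-\bar\chi h)\psi'|\le\frac2\ell|X|\psi=Xh\psi.$$
Hence $\langle\bar\chi\psi''\rangle_k\ge-cR$.

*Step 4: Removal of $\bar\chi$.* Fix the couplings outside $\Lambda_i$ for a rigid block. By Eq. (9), the block is aligned with weighted conditional probability
$$
p_0=\left(\frac{2^{2-C}e^{y(C-1)}}{[e^{y|S_{C-1}|}]}\right)^K>0,
$$
which is the same for all rigid blocks. As the couplings in $\Lambda_i$ vary, $\psi''$ changes by $O(w/\ell)$. Non-rigid blocks contribute an error $O(D_k(2\ell))$. It follows that
$$\langle\bar\chi\psi''\rangle_k=p_0\langle\psi''\rangle_k+O(R).$$
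Together with Step 3, this proves Eq. (13). ∎

### C. Results

*Proof of the Theorem.* Enlarge $\ell_0$ so that $c\ell_0^{-2}\le1/2$ in Eq. (12). Let $\ell\ge\ell_0$ and $\tau=\lceil\ell^{3/2}\rceil$, and suppose that $k+\tau\le L/2$. Put
$$\theta=(1-c\ell^{-2})^{-\tau}=1+O(\ell^{-1/2}).$$
Iterating Lemma 3 at the resolutions $\ell$ and $2\ell$ gives, for $k\le j<k+\tau$,
$$
Q_k(\ell)\le\theta\, Q_j(\ell),\qquad Q_j(2\ell)\le\theta\, Q_{k+\tau}(2\ell),
$$
and also
$$
\eta\sum_{j=k}^{k+\tau-1}D_j(2\ell)\le\theta\, Q_{k+\tau}(2\ell).
$$
We average Lemma 4 over these $\tau$ values of $j$. Since $\ell/\tau\le\ell^{-1/2}$, the result is
$$
Q_k(\ell)\le(1+c\ell^{-1/2})\,Q_{k+\tau}(2\ell)+\frac{c\,\ell}L. \tag{17}
$$

Start from $k=0$ and $\ell=\ell_0$, and apply Eq. (17) until the resolution reaches a value $\ell_*\in[\sqrt L,2\sqrt L)$. This pins $O(L^{3/4})$ blocks, which is less than $L/2$ for large $L$. Since $\ell$ doubles at each step, the product of the factors $1+c\ell^{-1/2}$ is bounded, and the additive errors sum to $O(L^{-1/2})$. At the last step, $w_{\ell_*}\le1/\ell_*$ and $\langle1\rangle_k\le1$ give $Q_k(\ell_*)\le L^{-1/2}$.

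Thus $Q_0(\ell_0)\le cL^{-1/2}$. On the other hand, the samples with $E_0=E$ have $z=0$ at $k=0$, so
$$
Q_0(\ell_0)\ge\frac{e^{-yE}}{\ell_0B}\,\mathrm{Prob}(E_0=E).
$$
Since $L$ is at least a constant multiple of $N$, Eq. (4) follows for large $N$. For bounded $N$, it follows from Eq. (7) with $P=\emptyset$ after enlarging $c$. ∎

*Proof of the Corollary.* Put $E_*=Ne_{\rm 1RSB}+(\log N)/(2y_m)$. At $y=y_m$, Eq. (4) reads
$$\mathrm{Prob}(E_0=E)\le c\,e^{y_m(E-E_*)}.$$
The energies are integers, so summing a geometric series gives Eq. (5). The constant is uniform, so Eq. (5) also holds after averaging over hypergraphs.

By Eq. (5), $E_*-c-E_0$ is stochastically dominated by an exponential variable of rate $y_m$. This gives Eq. (6) at $y=0$. For $0<y<y_m$ it gives
$$[e^{-yE_0}]\le e^{-y(E_*-c)}\frac{y_m}{y_m-y},$$
and Eq. (6) follows from $\log\frac{y_m}{y_m-y}\le\frac y{y_m-y}$. ∎

## IV. Summary and Discussion

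We have bounded the finite-size correction to the thermodynamic construction of Ref. [3] at zero temperature. For even $C>K\ge2$, the mean ground-state energy exceeds $Ne_{\rm 1RSB}$ by at least $(\log N)/(2y_m)-O(1)$. No choice of regular hypergraph avoids this term. By Eq. (5), an individual sample reaches $Ne_{\rm 1RSB}$ with probability $O(N^{-1/2})$.

Reference [3] suggested that negative replica numbers would be needed to evaluate the correction. At zero temperature, its sign for large $N$ and a logarithmic lower bound already follow from positive ones. The point $y_m$ determines both the height of the plateau and the coefficient in the bound.

For $K=3$ and $C=4$, that coefficient is $1/(2y_m)\simeq0.354$. We have not evaluated the constant $c$, so the bound gives no numerical statement at simulated sizes. A term of this size would nevertheless matter in an extrapolation. The parabola in $1/N$ through the values of $0.354\,(\log N)/N$ at $N=36$, $75$ and $240$ has an intercept of about $2\times10^{-3}$. This is comparable to the error of $10^{-3}$ quoted for the extrapolated energy at $T=0.2$ in Ref. [3]. For $K=2$, our bound is compatible with the $N^{-2/3}$ correction used there.

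The result is one-sided. It does not show that $e_{\rm 1RSB}$ is the limiting energy on any sequence of hypergraphs. Where the 1RSB solution is exact and strictly stable on random regular hypergraphs, Refs. [9–13] suggest that Eq. (6) is an equality up to $O(1/N)$. We have not proved this. Positive temperature and odd connectivity are also not covered. In both cases the relevant cavity biases are no longer confined to $\pm1$, and Eq. (7) would have to be replaced.

## Appendix: Equality in the Pinning Inequalities

*Proof of Lemma 1.* For $p,q>0$, define
$$
\Gamma_d(p,q)=\frac{[\max\{pe^{yS_d},qe^{-yS_d}\}]}{\cosh^dy}.
$$
This function is convex and homogeneous of degree one. Since $e^{\pm y}/\cosh y=1\pm t$,
$$
\Gamma_{d+1}(p,q)=\frac12\sum_{J=\pm1}\Gamma_d\big(p(1+tJ),q(1-tJ)\big)\ge\Gamma_d(p,q). \tag{A1}
$$
Put $r=(2y)^{-1}\log(p/q)$. The function $\Gamma_d$ is piecewise linear, with kinks on the rays $r=-d,-d+2,\dots,d$. The two arguments in the sum lie on the rays $r\pm1$. Hence the inequality in (A1) is strict whenever a kink lies in $(r-1,r+1)$.

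For $|\alpha|,|\alpha'|\le t$, write $(\alpha,\alpha')$ as the combination of the four corners of $[-t,t]^2$ with weights $\frac14(1\pm\alpha/t)(1\pm\alpha'/t)$. Convexity and homogeneity give
$$
\frac12\sum_{J=\pm1}\Gamma_d\big(p(1+\alpha J),q(1+\alpha'J)\big)
\le\Gamma_{d+1}-\frac12\Big(1+\frac{\alpha\alpha'}{t^2}\Big)(\Gamma_{d+1}-\Gamma_d)\le\Gamma_{d+1}, \tag{A2}
$$
where the functions on the right are evaluated at $(p,q)$.

Let $F_j(J_1,\dots,J_j)$ be the average of $e^{yW}$ over the remaining coordinates, and put $G_j(J_1,\dots,J_j)=F_j(-J_1,\dots,-J_j)$. Reversing one coordinate changes $F_j$ by a factor at most $e^{2y}$. Therefore
$$F_j=F_{j-1}(1+\alpha J_j),\qquad G_j=G_{j-1}(1+\alpha'J_j),$$
where $\alpha,\alpha'\in[-t,t]$ depend on $J_1,\dots,J_{j-1}$. By (A2), $[\Gamma_{C-j}(F_j,G_j)]$ is nonincreasing in $j$. Its values at $j=C$ and $j=0$ are the two sides of the claimed inequality.

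Suppose now that equality holds. Then (A2) is an equality at every step, for every value of the earlier coordinates. Put $r_j=(2y)^{-1}\log(F_j/G_j)$. If $\Gamma_{C-j}$ has a kink in $(r_{j-1}-1,r_{j-1}+1)$, then $\alpha\alpha'=-t^2$. In that case the two choices of $J_j$ give the two values $r_j=r_{j-1}\pm1$.

Assume that $\partial_1W$ is not constant. Then $|r_1|<1$. Fix $J_1$ and choose the later coordinates as follows.

- For even $j$, we have $r_{j-1}=r_1$, and $\Gamma_{C-j}$ has a kink at $0$. Choose $J_j$ so that $r_j=r_1+1$.
- For odd $j\ge3$, we have $r_{j-1}=r_1+1$, and $\Gamma_{C-j}$ has a kink at $1$. Choose $J_j$ so that $r_j=r_1$.

Since $C$ is even, we reach $r_C=r_1+1\in(0,2)$. But $r_C=\frac12(W(J)-W(-J))$ is a sum of $C$ terms $\pm1$, hence an even integer. This is a contradiction. The same argument applies to every coordinate, so $W$ is affine. ∎

*Proof of Lemma 2.* Fix the couplings outside $\Lambda_i$, and write $\mu=\mu_i$ and $W=U_{A\cup i}$. Releasing the $K$ sites one at a time and applying Lemma 1 shows that
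$$
\frac{\rho^K[e^{yW}]_i}{[e^{yU_A}]_i}\ge1.
$$
This ratio depends only on the incidence pattern between $\Lambda_i$ and the sites of $\mu$, and on the height function $W$ modulo constants. There are finitely many possibilities for given $K$ and $C$. It therefore suffices to show that equality implies rigidity.

Assume equality. Then every application of Lemma 1 is an equality, for any order of release and all values of the other couplings in $\Lambda_i$. Put $\gamma_\nu=\partial_\nu W$, so that $\gamma_\mu=1$, and take distinct sites $u,v\in\mu$.

Releasing $u$ first shows that $W$ is affine in the couplings at $u$. Thus
$$W=a'+J_\mu+s_u,\qquad s_u=\sum_{\nu\ni u,\ \nu\ne\mu}\gamma_\nu J_\nu,$$
where $a'$ and these $\gamma_\nu$ do not depend on the couplings at $u$. After the release, the function becomes
$$W'=a'+|s_u|+J_\mu\operatorname{sgn}s_u .$$
Releasing $v$ second shows that $W'$ is affine in the couplings at $v$. Hence $\partial_\mu W'=\operatorname{sgn}s_u$ does not depend on any $J_\lambda$ with $\lambda\ni v$.

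If a bond $\lambda\ne\mu$ contained both $u$ and $v$, we could make the other $C-2$ terms of $s_u$ cancel. Then $\operatorname{sgn}s_u$ would depend on $J_\lambda$. This proves (a).

Finally, $\gamma_\nu$ is the sign of the correlation between $\operatorname{sgn}s_u$ and $J_\nu$, taken over the couplings at $u$. It therefore does not depend on $J_\lambda$ for $\lambda\ni v$, $\lambda\ne\mu$. Since $u$ and $v$ were arbitrary, every $\gamma_\nu$ is independent of all couplings in $\Lambda_i$. This proves (b). ∎
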